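\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Heterogeneous Coded Distributed Computing: A Short Proof of the Achievable Load and Its Constant Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the computation-communication tradeoff of a heterogeneous MapReduce system in which each output function is computed at one node and the numbers of files and functions are suitably large. Xu and Tao obtained a closed-form achievable communication load for this system. They showed that, under suitable function assignments, it is within a factor of $115$ of the optimum of the homogeneous system with the same average computation load $\bar m$. We give a short, self-contained proof of both results. Charging each coded message to its first receiver gives the load in a single count. The gap then follows from the fact that each file has at most one first optional holder, and no converse for the heterogeneous system is needed. The factor $115$ improves to $2/(1-\bar m)$ for the computation-aware assignment, which is below $4.5$ in its original range $\bar m<0.55$, and to $2$ for the shuffle-aware assignment whenever the total computation load exceeds one. We also show that, when the intermediate values may be arbitrary, the load is within a factor of $8$ of the heterogeneous optimum for every function assignment.
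\end{abstract}

\section{Introduction}
A MapReduce system \cite{MapReduce} turns input files into intermediate values (IVs), moves the IVs to the nodes that need them, and combines them into outputs. Moving the IVs is often the expensive part. \emph{Coded distributed computing}, introduced by Li \emph{et al.} \cite{Li}, lowers this cost by mapping each file at several nodes, so that one coded broadcast can serve several receivers. The optimal tradeoff between computation and communication for identical nodes is determined in \cite{Li}.

Less is known when the nodes differ. Kiamari \emph{et al.} \cite{Kiamari} solve the three-node case with even function assignment. Woolsey \emph{et al.} \cite{Woolsey} allow uneven assignments in systems built from homogeneous groups, and prove a constant gap for their own file and function placement. Xu and Tao \cite{XuTao} treat arbitrary computation loads and function assignments. Their main results are a closed-form achievable load $L_A$ \cite[Theorem 1]{XuTao} and a gap of at most $115$ between $L_A$, under one of two function assignments, and the homogeneous optimum \cite[Corollary 1]{XuTao}. Later works bound the optimal load by linear programs \cite{XuShaoTao}, or study pre-set placements \cite{WangWu} and nonuniform file popularity \cite{DengDong}. We are not aware of another proof of the two results of \cite{XuTao}.

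The original proofs are long. The formula for $L_A$ is derived separately for two classes of receivers and two classes of senders, through nested sums over node subsets. The gap takes four appendices. For the computation-aware assignment, $L_A$ is split into five parts, which are compared with a cut-set bound in a series of cases. This gives an intermediate gap of $16+70e$ \cite[Corollary 2]{XuTao}, and the cut-set bound is then compared with the homogeneous optimum.

In this paper, we prove both results by looking at one uniformly random file. One coding rule and one count cover all senders and receivers, and show that node $k$ is charged a fraction $\beta_k$ of its uncoded traffic. The main observation is that $\beta_k$, multiplied by the spare capacity of node $k$, is the probability that $k$ is the first node holding an extra copy of the file. These probabilities sum to at most one (Lemma~\ref{lem:budget}). This bounds the load of each function assignment in a few lines, with neither the splitting nor the cut-set bound. As a by-product, the gap $16+70e$ is reduced to $8$ and extended to all function assignments.

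The scheme, the two function assignments and the cut-set bound are those of \cite{XuTao}; our contribution is the analysis. Independent placement with XOR delivery comes from decentralized coded caching \cite{MAN}. For unequal caches, Wang \emph{et al.} \cite[Lemma 1 and Section IV-C]{Wang} observed that the first receiver determines the length of a zero-padded message, and interpreted the total load as unicasting to each user what neither it nor an earlier user holds. The former observation is also used in \cite{XuTao}, and our count builds on both. The only result we quote without proof is the value of the homogeneous optimum \cite{Li}, which is the benchmark.

\textbf{Notations:} We write $[K]=\{1,\ldots,K\}$. For numbers $x_1,\ldots,x_K$ and $\mathcal T\subseteq[K]$, we write $x(\mathcal T)=\sum_{k\in\mathcal T}x_k$. Empty sums are $0$ and empty products are $1$.

\section{System Model}
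We use the model of \cite{XuTao}. There are $K$ nodes, $N$ input files and $Q$ output functions. Function $q$ is evaluated from the IVs $v_{q,1},\ldots,v_{q,N}$, where $v_{q,n}$ is a $T$-bit string computed from file $n$.

\textbf{Map phase}: Node $k$ holds $m_kN$ files and computes all $Q$ IVs of each. The computation load $\mathbf m=[m_1,\ldots,m_K]$ satisfies
\[
0\le m_1\le\cdots\le m_K<1,\qquad \sigma\triangleq\sum_{k}m_k\ge1 .
\]
In particular, $K\ge2$. The average computation load is $\bar m\triangleq\sigma/K$. The output functions are partitioned among the nodes, with $w_kQ$ of them at node $k$. We call $\mathbf w=[w_1,\ldots,w_K]$ the function assignment.

\textbf{Shuffle phase}: Node $k$ broadcasts $\ell_k$ bits that depend only on its own IVs. The communication load is $L\triangleq\sum_k\ell_k/(QNT)$.

\textbf{Reduce phase}: From the broadcasts and its own IVs, each node must recover all IVs of its assigned functions, whatever values the IVs take.

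The least load over all file allocations and shuffle strategies is denoted by $L^*(\mathbf m,\mathbf w)$. As in \cite{XuTao}, $N$ and $Q$ are taken to be large enough multiples of the relevant denominators that all batch sizes are integers.

\section{Achievable Communication Load for a Given Function Assignment}
We illustrate the count on three nodes and then carry it out in general.

\subsection{An Example}
Let $\mathbf m=[\frac15,\frac35,\frac7{10}]$, $N=30$ and $Q=3$, with one function per node. Each file has one \emph{owner} and a possibly empty set of \emph{optional holders}. The numbers of files of each kind are as follows.
\begin{center}
\begin{tabular}{c|cccc}
Optional holders & $\emptyset$ & $\{2\}$ & $\{3\}$ & $\{2,3\}$\\ \hline
Owner 1 & 2 & 1 & 2 & 1\\
Owner 2 & 6 & -- & 6 & --\\
Owner 3 & 8 & 4 & -- & --
\end{tabular}
\end{center}
Nodes 1, 2 and 3 lack $24$, $12$ and $9$ IVs. Node 1 owns two files that node 3 holds and node 2 lacks, and one file that node 2 holds and node 3 lacks. It XORs the IV for node 3 onto the two-IV string for node 2, and we charge this message to node 2. All other missing IVs are sent uncoded by their owners. The nodes are thus charged the fractions $[\beta_1,\beta_2,\beta_3]=[1,1,\frac89]$ of what they lack, and $L=\frac{44}{90}$.

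The nodes hold $0$, $6$ and $9$ optional files, and $0\beta_1+6\beta_2+9\beta_3=14$ is exactly the number of files that have an optional holder. Lemma~\ref{lem:budget} shows that this identity always holds.

\subsection{General Scheme}
\subsubsection{Map phase design}
Let $\lambda$ be the least number with $\sum_k\min\{m_k,\lambda\}=1$, which exists since $\sigma\ge1$. Define
\begin{equation}\label{eq:lP}
l_k\triangleq\min\{m_k,\lambda\},\qquad P_k\triangleq\frac{m_k-l_k}{1-l_k}\in[0,1).
\end{equation}
Draw a random label $(J,S)$ as follows. The owner $J$ equals $j$ with probability $l_j$. Given $J$, each node $i\ne J$ joins the set $S$ of optional holders independently with probability $P_i$. For $\Phi\subseteq[K]\setminus\{j\}$, the label $(j,\Phi)$ has probability
\begin{equation}\label{eq:p}
p(j,\Phi)=l_j\prod_{i\in\Phi}P_i\prod_{i\notin\Phi\cup\{j\}}(1-P_i).
\end{equation}
Give this label to exactly $p(j,\Phi)N$ files, and store them at the nodes $\{j\}\cup\Phi$. The allocation is deterministic, and $(J,S)$ is the label of a uniformly random file. Node $k$ holds a fraction $l_k+(1-l_k)P_k=m_k$ of the files, as required.

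\subsubsection{Shuffle phase design}
Let $V_k(j,\Phi)$ be the string of IVs of node $k$'s functions on the files labeled $(j,\Phi)$. Its length, in units of $QNT$ bits, is $w_kp(j,\Phi)$. For each nonempty $\Psi\subseteq[K]\setminus\{j\}$, node $j$ broadcasts
\begin{equation}\label{eq:xor}
X_{j,\Psi}\triangleq\bigoplus_{k\in\Psi}V_k(j,\Psi\setminus\{k\}),
\end{equation}
where shorter summands are padded with zeros. Node $j$ owns all the files involved. Each $k\in\Psi$ holds the files of every summand other than its own, and so decodes its own. Hence a node $k\notin\{j\}\cup\Phi$ obtains $V_k(j,\Phi)$ from $X_{j,\Phi\cup\{k\}}$, and all missing IVs are delivered.

To count the load, define an order $\prec$ on the nodes. Those with $P_k=0$ come first, and the others follow in nonincreasing order of $w_k(1-P_k)/P_k$. Then
\[
w_k(1-P_k)P_i\ \ge\ w_i(1-P_i)P_k\qquad\text{whenever }k\prec i .
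\]
By \eqref{eq:p}, the summands of two nodes $k,i\in\Psi$ in \eqref{eq:xor} have lengths equal to these two sides times a common nonnegative factor. So a message is as long as the summand of its first receiver, and we charge it to that receiver.

The messages charged to $k$ are the $X_{j,\Phi\cup\{k\}}$ for which $j\ne k$ and all of $\Phi$ comes after $k$. Such a message has length $w_kp(j,\Phi)$. Therefore
\begin{equation}\label{eq:load}
L=\sum_k w_k\Pr\{J\ne k,\ S\text{ contains no }i\preceq k\}
=\sum_k w_k\sum_{j\ne k}l_j\prod_{i\preceq k,\ i\ne j}(1-P_i).
\end{equation}

\subsection{Achievable Communication Load}
In the notation of \cite{XuTao}, formula \eqref{eq:load} reads as follows.

\begin{theorem}[{\cite[Theorem 1]{XuTao}}]\label{thm:load}
For any computation load $\mathbf m$ and function assignment $\mathbf w$, the communication load
\begin{align}
L_A(\mathbf m,\mathbf w)\triangleq{}&\sum_{k=1}^r w_k(1-m_k)\notag\\
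&+\sum_{k=1}^{K-r}w_{s_k}\prod_{i=1}^k(1-P_{s_i})\cdot
\left[\xi+(K-r-k)\frac{1-\xi}{K-r}+\frac{1-\xi}{K-r}\sum_{i=1}^{k-1}\frac1{1-P_{s_i}}\right]\label{eq:LA}
\end{align}
is achievable. Here $l_k=\min\{m_k,a_k\}$ with $a_k=\frac{1-\sum_{i<k}l_i}{K-k+1}$, and $P_k=\frac{m_k-l_k}{1-l_k}$; $r$ is the largest $k$ with $m_k\le a_k$, or $0$ if there is none; $\xi=\sum_{k\le r}m_k$; and $s_1,\ldots,s_{K-r}$ lists the nodes $k>r$ in nonincreasing order of $w_k(1-P_k)/P_k$.
\end{theorem}

\begin{proof}
It remains only to match notation. For the $l_k$ of \eqref{eq:lP}, $a_k$ is the mean of $l_k,\ldots,l_K$. So $l_k\le a_k\le\lambda$, which gives $\min\{m_k,a_k\}=l_k$, and the two definitions of $l_k$ agree. It follows that $m_k\le a_k$ if and only if $m_k\le\lambda$. Thus $[r]$ is the set of nodes with $P_k=0$, and all other nodes have $l_k=\lambda=\frac{1-\xi}{K-r}$.

In \eqref{eq:load}, a node $k\le r$ contributes $w_k(1-l_k)=w_k(1-m_k)$. For node $s_k$, take out the factor $w_{s_k}\prod_{i\le k}(1-P_{s_i})$. The owners $j\le r$, the owners $j=s_i$ with $i>k$, and the owners $j=s_i$ with $i<k$ then give the three terms in the bracket of \eqref{eq:LA}, in that order.
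\end{proof}

All the gap results below rest on the next lemma. Denote the fraction of files that have an optional holder by
\begin{equation}\label{eq:pi}
\pi\triangleq\Pr\{S\ne\emptyset\}=1-\sum_j l_j\prod_{i\ne j}(1-P_i).
\end{equation}

\begin{lemma}\label{lem:budget}
For any $\mathbf m$ and $\mathbf w$, there are $\beta_1,\ldots,\beta_K\in[0,1]$ such that
\begin{equation}\label{eq:beta}
L_A(\mathbf m,\mathbf w)=\sum_k w_k(1-m_k)\beta_k
\qquad\text{and}\qquad
\sum_k(m_k-l_k)\beta_k=\pi .
\end{equation}
In particular, $\sum_km_k\beta_k\le2$ and $\pi\le\min\{1,\sigma-1\}$.
\end{lemma}

\begin{proof}
Let $E_k$ be the event that $J\ne k$ and $S$ contains no $i\prec k$. Put $\beta_k\triangleq\Pr\{E_k\mid J\ne k\}$, so that $\Pr\{E_k\}=(1-l_k)\beta_k$. Given $E_k$, node $k$ still joins $S$ with probability $P_k$. Hence, by \eqref{eq:lP},
\[
\Pr\{E_k,\ k\notin S\}=(1-m_k)\beta_k,\qquad \Pr\{E_k,\ k\in S\}=(m_k-l_k)\beta_k .
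\]
The first event is the one in \eqref{eq:load}. The second says that $k$ is the first member of $S$, and these events partition $\{S\ne\emptyset\}$ as $k$ varies. This proves \eqref{eq:beta}. The two inequalities follow from $\sum_kl_k=1$, $\beta_k\le1$ and $\pi\le1$.
\end{proof}

\section{Function Assignments}
We apply Lemma~\ref{lem:budget} to the two function assignments of \cite{XuTao}, and then compare the loads with the homogeneous and the heterogeneous optimum.

\subsection{Computation-aware function assignment}
The assignment $\mathbf w_{\rm Com}$ is given by $w_k=m_k/\sigma$. For $k>r$, the quantity $\frac{w_k(1-P_k)}{P_k}=\frac{1-m_k}{\sigma}\cdot\frac{m_k}{m_k-\lambda}$ is nonincreasing in $k$. The load is therefore \eqref{eq:LA} with $s_k=r+k$, which is \cite[Theorem 2]{XuTao}.

\begin{theorem}[Computation-aware function assignment]\label{thm:com}
For any computation load $\mathbf m$, we have $L_A(\mathbf m,\mathbf w_{\rm Com})\le2/\sigma$.
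\end{theorem}

\begin{proof}
By Lemma~\ref{lem:budget}, $\sigma L_A=\sum_km_k(1-m_k)\beta_k\le\sum_km_k\beta_k\le2$.
\end{proof}

\subsection{Shuffle-aware function assignment}
For $\sigma>1$, the assignment $\mathbf w_{\rm Shu}$ is given by $w_k=z_k/Z$, where
\[
z_k\triangleq\frac{P_k}{1-P_k}=\frac{m_k-l_k}{1-m_k},\qquad Z\triangleq\sum_kz_k>0 .
\]

\begin{theorem}[Shuffle-aware function assignment]\label{thm:shu}
For any computation load $\mathbf m$ with $\sigma>1$,
\[
L_A(\mathbf m,\mathbf w_{\rm Shu})=\frac{\pi}{Z}\le\frac{1-\bar m}{\max\{1,\sigma-1\}} .
\]
\end{theorem}

With $\pi$ written as in \eqref{eq:pi}, the equality is \cite[Theorem 3]{XuTao}.

\begin{proof}
Since $w_k(1-m_k)=(m_k-l_k)/Z$, the two identities in \eqref{eq:beta} give $L_A=\pi/Z$. As $m_k-l_k=\max\{m_k-\lambda,0\}$, the sequence $z_k$ is nondecreasing, while $1-m_k$ is nonincreasing. Chebyshev's sum inequality gives
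\[
\sigma-1=\sum_kz_k(1-m_k)\le Z(1-\bar m).
\]
Combining this with $\pi\le\min\{1,\sigma-1\}$ proves the bound.
\end{proof}

\subsection{Comparison with the optimal loads}
In the equivalent homogeneous system, every node has computation load $\bar m$ and $Q/K$ output functions. By \cite[Theorem 1]{Li}, its optimal load $L^*_{\rm Hom}(\bar m)$ is the value at $\bar m$ of the lower convex envelope of the points $(x,\frac{1-x}{Kx})$, $x\in\{\frac1K,\frac2K,\ldots,1\}$.

\begin{corollary}\label{cor:hom}
For any computation load $\mathbf m$,
\[
\frac{L_A(\mathbf m,\mathbf w_{\rm Com})}{L^*_{\rm Hom}(\bar m)}\le\frac2{1-\bar m},
\qquad\text{and, if }\sigma>1,\qquad
\frac{L_A(\mathbf m,\mathbf w_{\rm Shu})}{L^*_{\rm Hom}(\bar m)}\le2 .
\]
In particular, the first ratio is less than $4.5$ when $\bar m<0.55$, and the second is at most $2$ when $\bar m\ge0.55$.
\end{corollary}

Appendix A deduces this from Theorems~\ref{thm:com} and~\ref{thm:shu}. It contains \cite[Corollary 1]{XuTao}, where the constant is $115$ in both ranges.

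Although Corollary~\ref{cor:hom} no longer needs it, Lemma~\ref{lem:budget} also gives a comparison with the heterogeneous optimum. We use the cut-set bound of \cite{XuTao}, for which Appendix B gives a counting proof.

\begin{lemma}[{\cite[Lemma 1]{XuTao}}]\label{lem:cut}
For any $\mathbf m$ and $\mathbf w$,
\[
L^*(\mathbf m,\mathbf w)\ge L_{\rm Lower}(\mathbf m,\mathbf w)\triangleq\max_{\mathcal T\subseteq[K]}w(\mathcal T)\bigl(1-m(\mathcal T)\bigr).
\]
\end{lemma}

\begin{corollary}\label{cor:het}
For any computation load $\mathbf m$ and function assignment $\mathbf w$,
\[
L_A(\mathbf m,\mathbf w)\le8L_{\rm Lower}(\mathbf m,\mathbf w)\le8L^*(\mathbf m,\mathbf w).
\]
\end{corollary}

Appendix C gives the proof. The corresponding result in \cite[Corollary 2]{XuTao} covers $\mathbf w_{\rm Com}$ only, with constant $16+70e$.

\subsection{Discussion on the constants and the number of input files}
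The constant $2$ in Theorem~\ref{thm:com} and the constant $8$ relative to $L_{\rm Lower}$ cannot be lowered. For $n\ge2$, take $K=n^3$ nodes, of which $n^2$ have computation load $1/n$ and the others $1/K$, and use $\mathbf w_{\rm Com}$. Then every $l_k$ equals $1/K$. The smaller nodes have $\beta_k=1$ and own a fraction $1-1/n$ of the files. The larger nodes have $P_k\ge\frac1{n+1}$, so $1-\pi\le(1-\frac1{n+1})^{n^2-1}\to0$. By \eqref{eq:beta},
\[
\sigma L_A\ge\Bigl(1-\frac1n\Bigr)\sum_km_k\beta_k\ge\Bigl(1-\frac1n\Bigr)\Bigl(1-\frac1n+\pi\Bigr)\to2,
\]
whereas $\sigma L_{\rm Lower}\le\max_xx(1-x)=\frac14$. We do not claim that $8$ is the best constant relative to $L^*$, or that the constant for $\mathbf w_{\rm Shu}$ is the best possible.

Since the file allocation is that of \cite{XuTao}, so is the required number of input files, which can be exponential in $K$.

\section*{Appendix A: Proof of Corollary~\ref{cor:hom}}
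The function $\frac{1-x}{Kx}$ is convex, so $L^*_{\rm Hom}(\bar m)\ge(1-\bar m)/\sigma$. Dividing the bounds of Theorems~\ref{thm:com} and~\ref{thm:shu} by this quantity gives $2/(1-\bar m)$ and $\sigma/\max\{1,\sigma-1\}\le2$, respectively. If $\bar m<0.55$, then $2/(1-\bar m)<4.5$. If $\bar m\ge0.55$, then $\sigma\ge1.1$ because $K\ge2$, so Theorem~\ref{thm:shu} applies. \hfill$\square$

\section*{Appendix B: Lower Bound (Proof of Lemma~\ref{lem:cut})}
At least $(1-m(\mathcal T))N$ files are held by no node of $\mathcal T$. Let the IVs of these files for the $w(\mathcal T)Q$ functions assigned to $\mathcal T$ vary freely, and fix all other IVs. The nodes of $\mathcal T$ together recover the varying IVs, while their own IVs stay fixed. Different values must therefore produce different broadcasts, so $\sum_k\ell_k\ge w(\mathcal T)(1-m(\mathcal T))QNT$. \hfill$\square$

\section*{Appendix C: Proof of Corollary~\ref{cor:het}}
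Put $u_k\triangleq w_k(1-m_k)$ and $\Lambda\triangleq L_{\rm Lower}(\mathbf m,\mathbf w)$. Lemma~\ref{lem:budget} bounds $L_A$ by a fractional knapsack problem with values $u_k$, sizes $m_k$ and capacity $2$, and we use the standard threshold bound for that problem.

List the nodes in nonincreasing order of $u_k/m_k$, with those having $m_k=0$ first. Let $\mathcal T$ be the longest initial segment with $x\triangleq m(\mathcal T)\le1$. If $\tau\ge0$ satisfies $u_k\ge\tau m_k$ on $\mathcal T$ and $u_k\le\tau m_k$ outside $\mathcal T$, then
\begin{equation}\label{eq:knap}
L_A=\tau\sum_km_k\beta_k+\sum_k(u_k-\tau m_k)\beta_k\le u(\mathcal T)+(2-x)\tau .
\end{equation}

\textbf{Case 1} ($x\ge\frac12$): Let $\tau$ be the least value of $u_k/m_k$ over the nodes of $\mathcal T$ with $m_k>0$. Then $\tau\le u(\mathcal T)/x$, so \eqref{eq:knap} gives $L_A\le2u(\mathcal T)/x$. Form a random set $\mathcal R$ by keeping each node of $\mathcal T$ independently with probability $\frac1{2x}$. Since $x\le1$, we have $x-m_k\le x(1-m_k)$, and hence
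\[
\Lambda\ge\mathbb E\bigl[w(\mathcal R)(1-m(\mathcal R))\bigr]
=\sum_{k\in\mathcal T}\frac{w_k}{2x}\Bigl(1-m_k-\frac{x-m_k}{2x}\Bigr)
\ge\frac{u(\mathcal T)}{4x}\ge\frac{L_A}{8}.
\]

\textbf{Case 2} ($x<\frac12$): Since $\sigma\ge1$, there is a next node $s$ after $\mathcal T$, and $m_s>1-x>\frac12$. Take $\tau=u_s/m_s$. The cut $\{s\}$ gives $u_s\le\Lambda$, so $\tau\le2\Lambda$. The cut $\mathcal T$ gives $u(\mathcal T)\le w(\mathcal T)\le\Lambda/(1-x)\le2\Lambda$. By \eqref{eq:knap}, $L_A\le6\Lambda$.

In both cases $L_A\le8\Lambda$, and Lemma~\ref{lem:cut} completes the proof. \hfill$\square$

\end{document}
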